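\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,braket}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\hX}{\hat{\mathcal X}}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\eins}{\mathbbm 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{Optimal One-Way State Merging for Arbitrarily Varying Quantum Sources
with Full Joint Support or Classical Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
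\maketitle

\begin{abstract}
We determine the entanglement and classical communication costs of one-way state merging for
finite-dimensional arbitrarily varying quantum sources (AVQS) which satisfy a linear-algebraic
regularity condition. The condition holds whenever the supports of the source states span the whole
space, and also for all irreducible and all classical sources. Both costs have closed forms, and one
sequence of protocols attains them simultaneously. For AVQS with classical side information at the
receiver, regular or not, we give a single-letter formula for the entanglement cost. Below each of
these costs, the worst-case fidelity decays exponentially. For all other AVQS we obtain upper and
lower bounds.
\end{abstract}

\section{Introduction}
In quantum state merging, a sender $A$ transfers her share of a bipartite source to a receiver $B$,
using entanglement and classical messages, while the correlations with a purifying system $E$ are
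preserved. For a known memoryless source $\rho$, this costs $S(A|B,\rho)$ ebits and $I(A;E,\rho)$ bits
per letter \cite{how}. If $\rho$ is only known to lie in a set $\cX$, the costs are the suprema of
these quantities over $\cX$. The entanglement cost of such a compound source was found in \cite{bbj},
and Boche and Jan\ss en \cite[Theorem 5]{bj} showed that both suprema are attained simultaneously.

In an arbitrarily varying quantum source (AVQS), an adversary selects a member of $\cX$ separately for
each letter. For one-way entanglement distillation, the AVQS is equivalent to the compound source
generated by the convex hull of $\cX$ \cite[Theorem 6]{bj}. For merging, an example in \cite{bj} shows
that the AVQS can be strictly cheaper, and its costs were left undetermined. Universal merging has
since been extended to almost i.i.d.\ sources by Datta \cite{datta} and to much larger classes by Bergh
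and LaRacuente \cite{bergh}. For an AVQS, the latter result again gives the entanglement cost of the
convex hull. Its converse concerns classes which are closed under averaging over permutations. An AVQS
is not such a class, and this matters because the merging fidelity is not linear in the source state.

The closest converse results concern i.i.d.\ ensembles with a known prior. Without side information,
the optimal rates are governed by the orthogonal components of the ensemble \cite{bhjw,ki,kw-mixed},
and an exponential strong converse is due to Kuroiwa \cite{kuroiwa-blind}. Distributed ensembles were
studied in \cite{adhw,kw-price,kw-rd}. In particular, Khanian and Winter \cite{kw-rd} proved, with a
weak converse, that an irreducible ensemble has the entanglement-assisted communication rate of its
average state. If the sender is told which state was emitted, the rate region is known from
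Wakakuwa, Nakata and Hsieh \cite{wnh} and Kuroiwa \cite{kuroiwa-visible}, who proved the strong
converse. An informed sender with an arbitrarily varying prior, without side information, was
considered in \cite{hjw}.

In this work, we extend the merging theorem of \cite{bj} from compound sources to AVQS. Let $J$ label
the orthogonal components of the $A$-marginals of the states in $\cX$. For the sets which we call
\emph{regular}, we show that the achievable pairs of entanglement cost $R_q$ and classical rate $R_c$ are
exactly those with
\begin{align*}
 R_q\ge\max_\rho S(A|BJ),\qquad R_c\ge\max_\rho\,[\,I(A;E)-S(J)\,],
\end{align*}
where $\rho$ ranges over the closed convex hull of $\cX$ (Theorem \ref{th:regular}). Every set whose
convex hull contains an invertible state is regular. The maximized expressions are those of
\cite{wnh,kuroiwa-visible}, with the label of the state replaced by $J$. Thus, for a regular source,
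the sender can exploit nothing about the adversary's choice beyond $J$, even if the states are mutually
orthogonal. Without regularity this is false. If $B$ is classical, we determine the entanglement cost
for every $\cX$ by a single-letter optimization over measurements (Theorem \ref{th:classical}). Both
theorems come with exponential strong converses, which allow arbitrary amounts of the other resource
and of catalytic entanglement.

The underlying bounds (Propositions \ref{prop:direct} and \ref{prop:converse}) hold for every $\cX$,
and the first of them contains \cite[Theorem 5]{bj}. We do not determine the entanglement cost of a
general set which is not regular and has quantum side information.

\section{Notation and conventions}
Hilbert spaces have finite dimension, $d_X:=\dim\hr_X$, measurements have finitely many outcomes, and
$\log$ is to base two. A vector and its pure state share a symbol, subscripts denote marginals, and
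identity factors are often omitted. We put $[l]:=\{1,\dots,l\}$ and write $X_I$ for the systems $X_i$,
$i\in I$. A \emph{test} is an operator $0\le T\le\eins$. The adjoint of a completely positive (cp) map
$\cN$ is $\cN^*$.

We write $S(X,\rho)$, $S(X|Y,\rho)$ and $D(\cdot\|\cdot)$ for entropy, conditional entropy and relative
entropy, also for classical systems, and drop the state when it is clear. For $\rho$ on $\hr_{AB}$, let
$I(A;E,\rho):=S(A,\rho)+S(A|B,\rho)$. If $\frac12\|\rho-\sigma\|_1\le\gamma\le1$, then \cite{winter}
\begin{align}
 |S(X|Y,\rho)-S(X|Y,\sigma)|\le2\gamma\log d_X+(1+\gamma)\log(1+\gamma)-\gamma\log\gamma .
 \label{afw}
\end{align}
This bound does not depend on $d_Y$.

\section{Basic definitions}
Let $\cX=\{\rho_s\}_{s\in\bfS}$ be a nonempty, possibly infinite set of states on $\hr_{AB}$, with closed
convex hull $\hX$. The AVQS $\cX$ may emit any of the states
$\rho_{s^l}:=\rho_{s_1}\otimes\dots\otimes\rho_{s_l}$, $s^l\in\bfS^l$.

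We use the protocols of \cite{bj}. An \emph{$(l,k_l,D_l)$ merging} is a channel
$\cM=\sum_{\mu=1}^{D_l}\mathcal T_\mu\otimes\mathcal R_\mu$, where $\{\mathcal T_\mu\}$ is an instrument
from $A^lA_0$ to $A_1$ and each $\mathcal R_\mu$ is a channel from $B^lB_0$ to $B'^lB^lB_1$, with
$\hr_{B'}\simeq\hr_A$. It comes with maximally entangled states $\phi_0$ on $A_0B_0$ and $\phi_1$ on
$A_1B_1$, of full Schmidt ranks $r_0,r_1$, and $k_l=r_0/r_1$. Its fidelity on a state $\rho$ is
\begin{align*}
 F_m(\rho,\cM):=\bra{\phi_1\otimes\psi}\cM(\phi_0\otimes\psi)\ket{\phi_1\otimes\psi},
\end{align*}
where $\psi$ is any purification of $\rho$, and $A$ is renamed $B'$ in the target vector.

\begin{definition}
A pair $(R_q,R_c)$ is \emph{achievable} for the AVQS $\cX$ if there are $(l,k_l,D_l)$ mergings $\cM_l$
with
\begin{align*}
 \lim_{l\to\infty}\inf_{s^l\in\bfS^l}F_m(\rho_{s^l},\cM_l)=1,\qquad
 \limsup_{l\to\infty}\tfrac1l\log k_l\le R_q,\qquad
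 \limsup_{l\to\infty}\tfrac1l\log D_l\le R_c .
\end{align*}
The \emph{merging cost} $C^{AV}_{m,\to}(\cX)$ is the infimum of $R_q$ over all achievable pairs. A number
$R$ is a \emph{strong converse bound} for entanglement (for communication) if for each $R'<R$ there is
$\epsilon>0$ such that, for all large $l$, every merging with $\log k_l\le lR'$ (with
$\log D_l\le lR'$) has $\inf_{s^l}F_m(\rho_{s^l},\cM)<2^{-\epsilon l}$.
\end{definition}

The achievable pairs form a closed set, and a supremum of strong converse bounds is again such a bound.

Join $s,s'\in\bfS$ by an edge if $\rho_s\rho_{s'}\ne0$. For each connected component $k$ of this graph,
let $\Pi_k$ project onto the span of the supports of its states. These finitely many, mutually
orthogonal projections are the \emph{blocks} of $\cX$, and $\Pi:=\sum_k\Pi_k$. The set is
\emph{irreducible} if it has one block. The same construction for the marginals $\rho_{s,A}$ gives
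projections $Q_j$ on $\hr_A$. We add $\eins-\sum_jQ_j$ to one of them and obtain a measurement $Q$.
Nonorthogonal states have nonorthogonal marginals, so $\Pi_k\le Q_{j(k)}\otimes\eins$ for a unique
$j(k)$.

\begin{definition}
Let $\cA$ be the space of operators $X$ on $\hr_A$ for which there are numbers $c_k(X)$ with
\begin{align}
 \Pi(X\otimes\eins)\Pi=\sum_kc_k(X)\Pi_k . \label{adm}
\end{align}
A POVM $\Lambda=\{\Lambda_j\}$ on $A$ is \emph{admissible} if all $\Lambda_j\in\cA$. A channel $\cN$ with
input $A$ is \emph{admissible} if the range of $\cN^*$ lies in $\cA$. The set $\cX$ is \emph{regular} if,
for every $X\in\cA$, the number $c_k(X)$ depends on $k$ only through $j(k)$.
\end{definition}

Condition (\ref{adm}) is of Knill--Laflamme type \cite{kl}. The space $\cA$ is closed under adjoints
and contains $\eins$ and all $Q_j$. An admissible channel followed by any channel is admissible. For a
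POVM $\Lambda$ we define a state on $ABJ$ by
\begin{align*}
 \rho^\Lambda:=\sum_j\sqrt{\Lambda_j}\,\rho\,\sqrt{\Lambda_j}\otimes\ket j\!\bra j_J .
\end{align*}

\begin{lemma}\label{lem:regular}
The set $\cX$ is regular in each of the following cases.
\begin{enumerate}
 \item $\Pi=\Pi_A\otimes\Pi_B$ for some projections $\Pi_A,\Pi_B$. This holds if $\hX$ contains an
 invertible state, and if $d_B=1$.
 \item States in different blocks have orthogonal $A$-marginals. This holds if $\cX$ is irreducible.
 \item All states in $\cX$ are diagonal in one product basis $\{\ket a\otimes\ket b\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X\in\cA$, and let $s,s'$ lie in components $k,k'$ with $\rho_{s,A}\rho_{s',A}\ne0$. It suffices to
show $c_k(X)=c_{k'}(X)$. In case 1, put $X':=\Pi_AX\Pi_A$. Multiplying (\ref{adm}) by $\rho_s$ and
tracing out $B$ gives $X'\rho_{s,A}=\rho_{s,A}X'=c_k(X)\rho_{s,A}$, and likewise for $s'$. Now evaluate
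$\rho_{s,A}X'\rho_{s',A}$ in both ways. In case 2, $k=k'$. In case 3, the supports of the two marginals
share a basis vector $\ket a$, and both numbers equal $\bra aX\ket a$.
\end{proof}

\section{Quantum State Merging Costs for AVQS}
Our main result gives all achievable pairs for a regular source.

\begin{theorem}\label{th:regular}
Let $\cX$ be regular. A pair $(R_q,R_c)$ is achievable for the AVQS $\cX$ if and only if
\begin{align*}
 R_q\ge\max_{\rho\in\hX}S(A|BJ,\rho^Q)\qquad\text{and}\qquad
 R_c\ge\max_{\rho\in\hX}\big[I(A;E,\rho)-S(J,\rho^Q)\big].
\end{align*}
The two maxima are strong converse bounds for entanglement and communication, respectively.
\end{theorem}

We say that $\cX$ has \emph{classical side information} if there is an orthonormal basis $\{\ket y\}$
of $\hr_B$ such that all $\rho_s$ commute with all $\eins\otimes\ket y\!\bra y$.

\begin{theorem}\label{th:classical}
If $\cX$ has classical side information, then
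\begin{align*}
 C^{AV}_{m,\to}(\cX)=\max_{\rho\in\hX}\ \min_\Lambda\ S(A|BJ,\rho^\Lambda),
\end{align*}
where $\Lambda$ ranges over admissible POVMs, and $d_A^2$ outcomes suffice. This number is a strong
converse bound for entanglement.
\end{theorem}

Both theorems follow from two statements about arbitrary sets, which are proved in Sections
\ref{sect:direct} and \ref{sect:converse}.

\begin{proposition}\label{prop:direct}
Let $\Lambda$ be an admissible POVM and let $\cY\subset\hX$ be nonempty and compact. The pair
\begin{align*}
 R_q=\max_{\rho\in\cY}S(A|BJ,\rho^\Lambda),\qquad
 R_c=\max_{\rho\in\cY}\big[S(AJ|B,\rho^\Lambda)+S(A|J,\rho^\Lambda)\big]
\end{align*}
is achievable if the source is restricted to sequences with $\frac1l\sum_i\rho_{s_i}\in\cY$.
\end{proposition}

For $\cY=\hX$ there is no restriction. If $\Lambda=\{\eins\}$ and $\cY$ is the closure of $\cX$, all
constant sequences are permitted, and we recover \cite[Theorem 5]{bj}.

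Call a finitely supported distribution $p$ on $\bfS$ \emph{rich} if $\{\rho_s:p(s)>0\}$ has the same
blocks as $\cX$. In each component, choose finitely many states which span the block, together with
paths connecting them. Every finitely supported $p$ which is positive on these states is rich. Hence
the states $\rho_p:=\sum_sp(s)\rho_s$ with rich $p$ are dense in $\hX$.

For rich $p$, choose purifications $\psi_s$ of the $\rho_s$ on a common space, and purify $\rho_p$ by
\begin{align}
 \psi:=\sum_{s:\,p(s)>0}\sqrt{p(s)}\;\psi_s\otimes\ket s\in\hr_{ABE}, \label{psi}
\end{align}
where $E$ includes the label $s$. Let $K$ be the component of $s$, regarded as the outcome of a
measurement on $E$. The operators $\psi_E^k:=\tr_{AB}(\Pi_k\psi)$ have orthogonal supports. By
(\ref{adm}), an admissible channel $\cN$ from $A$ to a system $U$ satisfies
\begin{align}
 \cN(\psi_{AE})=\sum_k\omega_k\otimes\psi_E^k,\qquad\text{and hence}\qquad S(E|U)=S(E|K)+S(K|U),
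 \label{markov}
\end{align}
where the states $\omega_k$ are defined by $\tr(\omega_kZ)=c_k(\cN^*(Z))$.

\begin{proposition}\label{prop:converse}
Let $p$ be rich, and let $Y$ be the outcome of any projective measurement $\{Y_y\}$ on $E$. With all
entropies derived from $\psi$, the numbers
\begin{align*}
 R_q^*:=\inf_\Lambda\big[S(E|J)-S(Y|J)\big]-S(B|Y),\qquad
 R_c^*:=\inf_\cN S(E|U)+S(A)-S(B)
\end{align*}
are strong converse bounds for entanglement and communication, respectively. Here $J$ is the outcome
of an admissible POVM $\Lambda$, and $U$ is the output of an admissible channel $\cN$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:regular}]
Every $\rho\in\hX$ commutes with the $Q_j$. Therefore
$S(AJ|B,\rho^Q)+S(A|J,\rho^Q)=I(A;E,\rho)-S(J,\rho^Q)$, and Proposition \ref{prop:direct} with
$\Lambda=Q$ gives achievability.

For the converse, let $p$ be rich and take $Y:=j(K)$. On $\psi$, this measurement acts exactly as $Q$
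does. By regularity, $\omega_k$ in (\ref{markov}) depends only on $j(k)$. So
$S(E|U)=S(E|Y)+S(Y|U)$ for every admissible channel, and in particular for every admissible POVM. Since
$S(Y|U)\ge0$ and the state of $ABE$ given $Y$ is pure,
\begin{align*}
 R_q^*&=S(E|Y)-S(B|Y)=S(A|BJ,\rho_p^Q),\\
 R_c^*&\ge S(E|Y)+S(A)-S(B)=I(A;E,\rho_p)-S(J,\rho_p^Q).
\end{align*}
Take the supremum over rich $p$ and use continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:classical}]
The function $f(\rho,\Lambda):=S(A|BJ,\rho^\Lambda)$ is concave in $\rho$. By (\ref{afw}) it is
continuous in $\rho$, uniformly in $\Lambda$. For admissible $\Lambda,\Lambda'$, the POVM consisting of
all $t\Lambda_j$ and all $(1-t)\Lambda'_j$ is admissible and has value
$tf(\rho,\Lambda)+(1-t)f(\rho,\Lambda')$. Proposition \ref{prop:direct} and Fan's minimax theorem
\cite{fan} therefore give
\begin{align*}
 C^{AV}_{m,\to}(\cX)\le\inf_\Lambda\max_{\rho\in\hX}f(\rho,\Lambda)
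 =\max_{\rho\in\hX}\inf_\Lambda f(\rho,\Lambda).
\end{align*}
For fixed $\rho$, the value of $\{w_j\Lambda_j\}$ is linear in the weights $w_j\ge0$. An extreme
solution of $\sum_jw_j\Lambda_j=\eins$ has at most $d_A^2$ nonzero weights. So this many outcomes
suffice, and the inner infimum is attained by compactness.

For rich $p$, write $\psi=\sum_y\ket y_B\otimes v_y$. Since $\rho_p$ is block diagonal in $y$, the
$E$-marginals of the $v_y$ are orthogonal. Hence there is a projective measurement on $E$ with
$Y_y\psi=\ket y_B\otimes v_y$. For it, $S(B|Y)=0$ and $S(Y|J)=S(B|J,\rho_p^\Lambda)$. Also
$S(E|J)=S(AB|J,\rho_p^\Lambda)$, since each $\sqrt{\Lambda_j}\psi$ is pure. Thus
$R_q^*=\min_\Lambda f(\rho_p,\Lambda)$, and we take the supremum over rich $p$.
\end{proof}

\section{Merging Protocols for AVQS}\label{sect:direct}
In this section we prove Proposition \ref{prop:direct}. If the sender first communicated the outcomes
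of $\Lambda$ and then merged $A$, the classical rate would be a sum of separate worst cases. Instead she
sends a hash of the outcomes, in the manner of \cite{dw}, which may be too short to be decoded. She then
transfers $A$ and $J$ together, using her copy of $J$ as side information. For this transfer we use the
one-unitary form of state redistribution \cite{oppenheim,ybw}, with decoders which depend on the source
only through a test. As in \cite{bj}, the sender begins by estimating her marginal. We do this by
gentle tomography \cite{bhl}.

\begin{lemma}\label{lem:decoder}
Let $\hr_Z=\hr_{Z_1}\otimes\hr_{Z'}$ with $d_Z\ge2$, and let $T$ be a test on $ZB$ with
$\tr_ZT\le b\eins$. Let $\Phi$ be the standard maximally entangled vector on $Z_1$ and a copy
$\tilde Z_1$. For each unitary $U$ on $Z$ there is a contraction $V_U$ from $Z'B$ to $\tilde Z_1ZB$ such
that, for Haar distributed $U$ and every unit vector $\varphi$ on $ZB$ and further systems,
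\begin{align*}
 \bbE\,\mathrm{Re}\braket{\Phi\otimes\varphi|V_UU\varphi}
 \ge1-2\sqrt{1-\bra\varphi T\ket\varphi+b\,d_{Z_1}^2/d_Z}.
\end{align*}
Here $V_U$ leaves the input factor $Z_1$ untouched, and its output $Z$ is a new system.
\end{lemma}
\begin{proof}
Put $\Gamma:=\sqrt{d_{Z_1}}\sum_a\ket a_{\tilde Z_1}\otimes\sqrt TU^*\ket a_{Z_1}$ and
$V_U:=\Gamma(\Gamma^*\Gamma)^{-1/2}$, with inverses taken on the support. Then
$\bra\Phi\Gamma=\sqrt TU^*$ and $\Gamma^*\Gamma=d_{Z_1}\tr_{Z_1}(UTU^*)$. Writing the partial trace as an
average over the Weyl operators $w$ on $Z_1$, we get
\begin{align*}
 G:=U^*(\eins_{Z_1}\otimes\Gamma^*\Gamma)U=T+N,\qquad N:=\sum_{w\ne\eins}(U^*wU)\,T\,(U^*wU)^* .
\end{align*}
Each $w\ne\eins$ is traceless, so each summand has Haar average
$(d_Z\eins\otimes\tr_ZT-T)/(d_Z^2-1)$. Hence $\bbE N\le(b\,d_{Z_1}^2/d_Z)\eins$.

The overlap in question is $\bra\varphi C\ket\varphi$, where $C:=\sqrt TG^{-1/2}$ is a contraction with
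$C\sqrt G=\sqrt T$. As $\sqrt G\ge\sqrt T\ge T$,
\begin{align*}
 \|C\varphi-\varphi\|\le\|\varphi-\sqrt G\varphi\|+\|\sqrt T\varphi-\varphi\|
 \le2\sqrt{1-\bra\varphi T\ket\varphi+\bra\varphi N\ket\varphi}.
\end{align*}
Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\cZ$ be a nonempty compact set of states on three systems $AJB$, let $\delta>0$, and put
$e:=\max_\cZ S(A|JB)$ and $f:=\max_\cZ S(AJ|B)$. For large $l$ there are tests $T$ on $(AJB)^l$ with
\begin{align}
 \tr_{A^l}T\le2^{l(e+\delta)}\eins,\qquad\tr_{A^lJ^l}T\le2^{l(f+\delta)}\eins, \label{testbounds}
\end{align}
such that $\tr T(\sigma_1\otimes\dots\otimes\sigma_l)\to1$, uniformly over all product states with
$\frac1l\sum_i\sigma_i\in\cZ$.
\end{lemma}
\begin{proof}
Let $\eta:=\delta/6$. Mixing $\sigma\in\cZ$ slightly with the maximally mixed state gives an invertible
$\tau$ with $S(A|JB,\tau)\le e+\eta$, $S(AJ|B,\tau)\le f+\eta$, and
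\begin{align*}
 |S(\tau_X)+\tr\sigma_X\log\tau_X|<\eta\qquad(X\in\{AJB,JB,B\}).
\end{align*}
The last condition is open in $\sigma$, so finitely many $\tau$ serve all of $\cZ$. For each of them, let
$P_X$ be the spectral projection of $-\frac1l\log\tau_X^{\otimes l}$ for the interval
$S(\tau_X)\pm2\eta$, and put $T_\tau:=P_BP_{JB}P_{AJB}P_{JB}P_B$. These observables have variance
$O(1/l)$ in product states. By Chebyshev's inequality, $T_\tau$ accepts with probability $1-o(1)$ if the
average $\sigma$ of the $\sigma_i$ is served by $\tau$.

We have $P_{AJB}\le2^{l(S(\tau)+2\eta)}\tau^{\otimes l}$, and $P_X\tau_X^{\otimes l}P_X$ is bounded both by
$\tau_X^{\otimes l}$ and by $2^{-l(S(\tau_X)-2\eta)}\eins$. It follows that $T_\tau$ satisfies
(\ref{testbounds}) with $5\eta$ in place of $\delta$. Let $G:=l\sum_\tau T_\tau$ and
$T:=G(\eins+G)^{-1}$. Then $T\le G$ gives (\ref{testbounds}) for large $l$, and operator monotonicity of
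$x/(1+x)$ gives $T\ge\frac l{l+1}T_\tau$ for each $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:direct}]
Fix $\delta>0$. We first allow shared randomness. Let $s^l$ be a permitted sequence with average state
$\bar\rho$, and let $\psi_{s^l}$ be a product purification of $\rho_{s^l}$. All terms $o(1)$ below are
uniform in $s^l$.

\emph{Estimation.} Choose a Hermitian basis $X_1,\dots,X_{d_A^2}$ of the operators on $A$ with
$\|X_a\|\le1$. For $\nu>0$ and integer vectors $t$, define the cells
\begin{align*}
 \cY_t:=\{\rho\in\cY:\ t_a\nu\le\tr X_a\rho_A\le(t_a+2)\nu\ \text{ for all }a\}.
\end{align*}
Since $S(A|J,\rho^\Lambda)$ is a continuous function of $\rho_A$, we can fix $\nu$ so that it varies by
at most $\delta$ on each cell. Let $\theta$ be uniform in $[0,\nu]$. For each $a$ in turn, the sender
measures which interval $[\theta+t_a\nu,\theta+(t_a+1)\nu)$ contains the observable
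$\frac1l\sum_iX_a^{(i)}$. This observable has mean $\tr X_a\bar\rho_A$ and variance at most $1/l$. Two
numbers $x,x'$ fall into different intervals with probability at most $|x-x'|/\nu$. So the projection
$P_a$ for the interval containing the mean satisfies
$\bbE\|(\eins-P_a)\psi_{s^l}\|^2\le1/(\nu\sqrt l)$.

By the triangle inequality, the branch in which all $P_a$ occur differs from $\psi_{s^l}$ by $o(1)$ in
expected norm. In this branch $\bar\rho\in\cY_t$. The sender announces $t$, using $O(1)$ bits. If $\cY_t$
is empty, the parties output fixed states. Otherwise let $e,f,h$ be the maxima over $\rho\in\cY_t$ of
$S(A|BJ)$, $S(AJ|B)$ and $S(A|J)$ in the state $\rho^\Lambda$. Then
\begin{align}
 e\le R_q,\qquad f+h\le R_c+\delta,\qquad e\le f,\qquad e+h\ge0, \label{efh}
\end{align}
where the last two inequalities follow from $S(J|B)\ge0$ and the Araki--Lieb inequality.

\emph{Hashing.} Let $g$ be a uniformly random function from outcome sequences $j^l$ to strings of
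$\lceil l(f-e)\rceil$ bits. The sender measures $\Lambda$ on each letter and sends $M=g(j^l)$. The result
is described by the unit vector
\begin{align*}
 \varphi:=\sum_{j^l}\sqrt{\Lambda_{j_1}\otimes\dots\otimes\Lambda_{j_l}}\;\psi_{s^l}
 \otimes\ket{j^l}_{J^l}\ket{j^l}_{J'^l}\ket{j^l}_{J''^l}\ket{g(j^l)}_M ,
\end{align*}
where she holds $J^l$ and $J'^l$, and $J''^l$ is discarded. Put $Z:=A^lJ^l$.

Take $T$ from Lemma \ref{lem:test} for $\{\rho^\Lambda:\rho\in\cY_t\}$. Dephasing $J^l$ preserves its
properties on our states, so we may assume $T=\sum_{j^l}T_{j^l}\otimes\ket{j^l}\!\bra{j^l}$. Let
$N_m:=\sum_{j^l:g(j^l)=m}\tr_{A^l}T_{j^l}$, and let $O_m$ be the spectral projection of $N_m$ for
$[0,b]$, where $b:=2^{l(e+2\delta)}$. For each fixed $j^l$, (\ref{testbounds}) gives
\begin{align*}
 \bbE_gN_{g(j^l)}\le\big(2^{l(e+\delta)}+2^{-l(f-e)}2^{l(f+\delta)}\big)\eins .
\end{align*}
As $\eins-O_m\le N_m/b$, we get $\bbE_g(\eins-O_{g(j^l)})\le2^{1-l\delta}\eins$. Hence the test
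\begin{align*}
 T^g:=\sum_{j^l}O_{g(j^l)}T_{j^l}O_{g(j^l)}\otimes\ket{j^l}\!\bra{j^l}\otimes\ket{g(j^l)}\!\bra{g(j^l)}_M
\end{align*}
on $ZB^lM$ satisfies $\bbE_g\bra\varphi T^g\ket\varphi=1-o(1)$. Moreover,
$\tr_ZT^g=\sum_mO_mN_mO_m\otimes\ket m\!\bra m\le b\eins$.

We also apply Lemma \ref{lem:test} with $AJ$, a trivial system and $J'$ as the three systems. Since
$S(AJ|J')=S(A|J)$, this gives a test $T'$ on $ZJ'^l$ with $\bra\varphi T'\ket\varphi=1-o(1)$ and
$\tr_ZT'\le2^{l(h+\delta)}\eins$.

\emph{Transfer.} Embed $Z$ into $n$ qubits and extend both tests by zero. Split the qubits into groups
$Z_1,Z_2,Z_3$ of sizes
\begin{align*}
 n_1:=\Big\lfloor\frac{n-l(e+3\delta)}2\Big\rfloor,\qquad
 n_2:=\Big\lfloor\frac{n-l(h+3\delta)}2\Big\rfloor,\qquad n_3:=n-n_1-n_2 .
\end{align*}
For large $n$ these are nonnegative, by (\ref{efh}). Apply Lemma \ref{lem:decoder} to $(T^g,Z_1)$ and to
$(T',Z_2)$, with the same Haar unitary $U$. In both cases the last term under the square root is at most
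$2^{-l\delta}$. If $V$ is a contraction and $u,v$ are unit vectors, then $\|Vu-v\|^2$ and $\|V^*v-u\|^2$
are at most $2-2\,\mathrm{Re}\braket{v|Vu}$. We thus obtain contractions $V_U,V'_U$ with
\begin{align*}
 \bbE\|V_U'^*(\Phi_{Z_2\tilde Z_2}\otimes\varphi)-U\varphi\|=o(1),\qquad
 \bbE\|V_UU\varphi-\Phi_{Z_1\tilde Z_1}\otimes\varphi\|=o(1).
\end{align*}
The parties share $\Phi_{Z_2\tilde Z_2}$, with $Z_2$ at the receiver. The sender applies $V_U'^*$ to
$\tilde Z_2ZJ'^l$ and teleports $Z_3$. The receiver applies $V_U$ to $Z_2Z_3B^lM$. Both contractions are
completed to channels by further Kraus operators, which can only add to the fidelity. Up to expected
error $o(1)$, the parties now hold $\varphi$ with $Z$ at the receiver, and $n_1$ ebits.

By (\ref{adm}) and the polar decomposition, there are unitaries $u_j$ on $AB$ with
$\sqrt{\Lambda_j}\,\Pi=u_j\sum_k\sqrt{c_k(\Lambda_j)}\,\Pi_k$. So $u_j^*\sqrt{\Lambda_j}\psi_s$ is a
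multiple of $\psi_s$ for all $j$ and $s$. The receiver reads $J^l$, applies $u_{j_i}^*$ to letter $i$, and
recovers $\psi_{s^l}$. The expected merging fidelity is therefore $1-o(1)$.

The net number of ebits spent is $n_2+n_3-n_1=n-2n_1\le l(R_q+3\delta)+2$. The number of bits sent is
\begin{align*}
 \lceil l(f-e)\rceil+2n_3+O(1)\le l(f+h+6\delta)+O(1)\le l(R_c+7\delta)+O(1).
\end{align*}
By passing on unused ebits and discarding surplus ones, we give all cells the same $\phi_0$ and $\phi_1$,
with $\log k_l\le l(R_q+3\delta)+3$.

\emph{Elimination of randomness.} We follow Ahlswede \cite{ahlswede}. Partition $\cX$ into polynomially
many sets of trace norm diameter at most $l^{-2}$. From each $l$-fold product of these sets, choose one
permitted sequence if there is one. This gives $2^{O(l\log l)}$ sequences. Every permitted $\rho_{s^l}$
is within $1/l$ of a chosen one, so their purifications can be taken within $l^{-1/2}$ in norm, and
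their merging fidelities differ by $O(l^{-1/2})$.

Draw $l^2$ independent samples of the shared randomness. For a chosen sequence, the sample mean of the
fidelity falls short of its expectation by $l^{-1/4}$ with probability at most $\exp(-2l^{3/2})$, by
Hoeffding's inequality. So for large $l$ some list of samples is good for all chosen sequences. The
sender picks an entry of this list at random and announces it, using $2\log l$ bits. Finally, let
$\delta\to0$.
\end{proof}

\section{Strong Converse Bounds for AVQS}\label{sect:converse}
In this section we prove Proposition \ref{prop:converse}. We condition on success at a few letters, as
in Raz's proof of parallel repetition \cite{raz}, and apply an entropic argument to the conditioned
state, as in the change of measure method \cite{tw}. The main step is to show that, at most letters,
this state is close to the output of an admissible channel.

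Fix a rich $p$ and the vector $\psi$ from (\ref{psi}). We restrict $\hr_A$ to the support of $\psi_A$.
This is harmless, since an admissible channel on that subspace extends to one on $\hr_A$ with the same
action on $\psi$. Let $\Theta$ project onto the span of the vectors $\psi_s\otimes\ket s$, and let
$\Theta'$ project onto the span of the vectors $\Pi_k\psi$. The first lemma is a form of the familiar
fact that nonorthogonal states cannot be distinguished without disturbance, cf.\ \cite{bhjw}.

\begin{lemma}\label{lem:blocks}
If states $\xi_n$ on $ABE$ satisfy $\tr\Theta\xi_n\to1$ and $\xi_{n,E}\to\psi_E$, then
$\tr\Theta'\xi_n\to1$.
\end{lemma}
\begin{proof}
Every limit point has the form
$\xi=\sum_{s,s'}\sqrt{p(s)p(s')}\,G_{ss'}\ket{\psi_s}\!\bra{\psi_{s'}}\otimes\ket s\!\bra{s'}$, where $G$ is
a Gram matrix. If $\rho_s\rho_{s'}\ne0$, then $\tr_{AB}\ket{\psi_s}\!\bra{\psi_{s'}}\ne0$, so
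$\xi_E=\psi_E$ forces $G_{ss'}=1$. The Gram vectors are therefore unit vectors which agree along edges.
As $p$ is rich, they are constant on each component. Hence $\tr\Theta'\xi=1$.
\end{proof}

The next lemma corrects a nearly admissible map, with an error independent of its output dimension.

\begin{lemma}\label{lem:round}
There are constants $\gamma_0,C>0$, depending only on $\psi$, with the following property. Let
$\gamma\le\gamma_0$, and let $\cN$ be a cp map from $A$ to any system $U$ such that
\begin{align*}
 \|\cN^*(\eins)-\eins\|\le\gamma,\qquad\Big\|\cN(\psi_{AE})-\sum_k\omega_k\otimes\psi_E^k\Big\|_1\le\gamma
\end{align*}
for some operators $\omega_k$. Then there is an admissible channel $\cN'$ from $A$ to $U$ with
$\|\cN(\psi_{AE})-\cN'(\psi_{AE})\|_1\le C\gamma$.
\end{lemma}
\begin{proof}
Conjugating the input by $\cN^*(\eins)^{-1/2}$ changes $\cN(\psi_{AE})$ by $O(\gamma)$, so we may assume
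that $\cN$ is a channel. Let $t_1,\dots,t_r$ be a Hermitian orthonormal basis of $\cA^\perp$ for the
Hilbert--Schmidt product. Then $\tr t_a=0$ and $\|t_a\|\le1$.

The operator $\tr_A(X\psi_{AE})$ determines $\Pi(X\otimes\eins)\Pi$, because $\psi_{AB}$ has support
$\Pi$. So it lies in the span of the $\psi_E^k$ exactly when $X\in\cA$. The functional
$X\mapsto\tr t_aX$ vanishes on $\cA$, and hence factors through $\tr_A(X\psi_{AE})$ modulo this span. This
means that there are fixed operators $h_a$ on $E$ with $t_a=\tr_E(h_a\psi_{AE})$ and
$\tr h_a\psi_E^k=0$ for all $k$. Consequently the traceless Hermitian operators
$n_a:=\cN(t_a)=\tr_E(h_a\cN(\psi_{AE}))$ have trace norm $O(\gamma)$. With $n_a^\pm$ their positive and
negative parts, the maps
\begin{align*}
 \cN_a(x):=\tr(x)|n_a|-\tr(t_ax)\,n_a=\tr((\eins-t_a)x)\,n_a^++\tr((\eins+t_a)x)\,n_a^-
\end{align*}
are cp and multiply the trace by $\|n_a\|_1$. Thus
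$\cN':=(\cN+\sum_a\cN_a)/(1+\sum_a\|n_a\|_1)$ is a channel at the required distance. It annihilates
every $t_a$, so it is admissible.
\end{proof}

We use the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{sbt}. With
the probability density $\beta(\theta):=\frac\pi2(\cosh\pi\theta+1)^{-1}$, it gives, for Hermitian
$H_1,\dots,H_4$,
\begin{align}
 \tr e^{H_1+\dots+H_4}\le\int_{\mathbb R}\beta(\theta)\,
 \big\|e^{zH_1}e^{zH_2}e^{zH_3}e^{zH_4}\big\|_2^2\,d\theta,\qquad z:=\frac{1+\mathrm i\theta}2 . \label{gt}
\end{align}
The following lemma is their recoverability argument, with the factors in a different order.

\begin{lemma}\label{lem:chain}
Let $\tau,\sigma$ be states on $EU$ with $\supp\tau\subset\supp\sigma$. Put
$L_\theta:=\tau_U^{z}\sigma_U^{-z}$, with powers taken on the supports. Then
$\tilde\tau:=\int\beta(\theta)L_\theta\sigma L_\theta^*\,d\theta$ is a state, and
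\begin{align*}
 \|\tau-\tilde\tau\|_1^2\le2\ln2\,\big[D(\tau\|\sigma)-D(\tau_U\|\sigma_U)\big].
\end{align*}
\end{lemma}
\begin{proof}
We have $\tilde\tau_U=\tau_U$, so $\tilde\tau$ is a state. Suppose first that $\tau$ and $\sigma$ are
invertible, and put $H:=\ln\tau_U-\ln\sigma_U+\ln\sigma$. For Hermitian $X$, the Gibbs variational
principle and (\ref{gt}) give
\begin{align*}
 \ln2\,\big[D(\tau\|\sigma)-D(\tau_U\|\sigma_U)\big]=\tr\tau(\ln\tau-H)
 \ge\tr\tau X-\ln\tr e^{X+H}\ge\tr\tau X-\ln\tr\tilde\tau e^X .
\end{align*}
Take $X=\lambda\,\mathrm{sgn}(\tau-\tilde\tau)$ with $\lambda=\|\tau-\tilde\tau\|_1$. By Hoeffding's lemma,
$\ln\tr\tilde\tau e^X\le\tr\tilde\tau X+\lambda^2/2$, so the right side is at least $\lambda^2/2$.

In general, restrict $U$ to $\supp\sigma_U$, mix both states with the same weight of the maximally mixed
state, and let the weight tend to zero. The operators $L_\theta$ converge boundedly. The relative
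entropies converge by joint convexity and lower semicontinuity.
\end{proof}

Now consider an $(l,k_l,D_l)$ merging $\cM$. Let $a_m$ run through the Kraus operators of the sender's
instrument, where $a_m$ belongs to the message $\mu(m)$. Let $v_\mu$ be Stinespring isometries of the
$\mathcal R_\mu$, with a common environment $F$. On input $\psi^{\otimes l}$, the protocol produces
\begin{align*}
 \Psi:=\sum_m\ket m_W\ket{\mu(m)}_{\bar M}\;v_{\mu(m)}\,a_m\,(\phi_0\otimes\psi^{\otimes l}).
\end{align*}
Let $\sigma$ be the state of $W(BE)^l$ before the receiver acts. Then
$\sigma_{(BE)^l}=\psi_{BE}^{\otimes l}$ and $\sigma_{WE^l}=\Psi_{WE^l}$. Let $\Theta_i$ be $\Theta$ on the
output letter $B_i'B_iE_i$. For $I_0\subset[l]$, put
\begin{align*}
 \chi(I_0):=\Big(\prod_{i\in I_0}\Theta_i\Big)\bra{\phi_1}\Psi,\qquad P(I_0):=\|\chi(I_0)\|^2 .
\end{align*}
Then $P(I_0)\ge P([l])=\sum_{s^l}p(s_1)\cdots p(s_l)F_m(\rho_{s^l},\cM)$.

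\begin{lemma}\label{lem:structure}
Let $0<\eta<1/2$. For all sufficiently small $\epsilon>0$ and all large $l$, the following holds for
every merging with $P([l])\ge2^{-\epsilon l}$. There are disjoint sets $I_0,I\subset[l]$ such that, with
$\tau:=\chi(I_0)/\|\chi(I_0)\|$, at least $(1-\eta)l$ indices $i\in I$ have an admissible channel $\cN_i$
from $A$ to $WE_{I\setminus\{i\}}$ with
\begin{align*}
 \|\tau_{WE_I}-\cN_i(\psi_{AE_i})\|_1\le\eta .
\end{align*}
\end{lemma}
\begin{proof}
Starting from the empty set, add indices $i$ to $I_0$ as long as one exists with
$P(I_0\cup\{i\})<2^{-\sqrt\epsilon}P(I_0)$. This stops with $|I_0|\le\sqrt\epsilon\,l$. Put
$N:=[l]\setminus I_0$. Then
\begin{align}
 \tr\Theta_i\tau\ge2^{-\sqrt\epsilon}\qquad(i\in N). \label{letter}
\end{align}
The conditioning does not act on $WE_N$, so $\tau_{WE_N}\le2^{\epsilon l}\sigma_{WE_N}$. Hence
$d(I'):=D(\tau_{WE_{I'}}\|\sigma_{WE_{I'}})$ is a nondecreasing function of $I'\subset N$, with values in
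$[0,\epsilon l]$.

For $I'\subset N$, form $L_\theta$ as in Lemma \ref{lem:chain} with $U=WE_{I'}$, and define the state
$\sigma^{I'}:=\int\beta(\theta)L_\theta\sigma L_\theta^*\,d\theta$ on $W(BE)^l$. We have
$\|L_\theta\|^2=\|\tau_U^{1/2}\sigma_U^{-1/2}\|^2\le2^{\epsilon l}$. So the marginal of $\sigma^{I'}$ on
$(BE)_{N\setminus I'}$ is at most $2^{\epsilon l}$ times the product of the states $\psi_{BE}$. Relative
entropy with respect to a product state is superadditive, and therefore
\begin{align}
 \sum_{i\in N\setminus I'}D(\sigma^{I'}_{B_iE_i}\|\psi_{BE})\le\epsilon l . \label{super}
\end{align}
For $i\in N\setminus I'$, let
\begin{align*}
 \Delta(I',i):=d(I'\cup\{i\})-d(I')+D(\sigma^{I'}_{B_iE_i}\|\psi_{BE})\ge0 .
\end{align*}

Put $g:=\lceil\sqrt\epsilon\,l\rceil$. Order $N$ at random, and choose $n$ uniformly from
$|N|-2g,\dots,|N|-g-1$. Let $I'$ consist of the first $n$ elements, and let $i$ be the next one. The
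increments of $d$ telescope in $n$. Given $I'$, the index $i$ is uniform on more than $g$ elements, so
(\ref{super}) applies. Thus $\bbE\Delta(I',i)\le2\epsilon l/g\le2\sqrt\epsilon$. Given $I:=I'\cup\{i\}$,
the index $i$ is uniform on $I$. By Markov's inequality, we can fix $I\subset N$ with $|I|\ge|N|-2g$ such
that $\Delta(I\setminus\{i\},i)\le\epsilon^{1/4}$ for all but a fraction $2\epsilon^{1/4}$ of its elements.
For small $\epsilon$ and large $l$, there are at least $(1-\eta)l$ such indices.

Fix one of them, and put $I':=I\setminus\{i\}$ and $U:=WE_{I'}$. Below, ``close'' refers to a distance
which tends to zero with $\epsilon$, uniformly in $l$, $i$ and the protocol. The state $\sigma_{UB_iE_i}$
arises from $\psi$ by a channel from $A$ to $U$, and $L_\theta$ acts only on $U$. So
$\sigma^{I'}_{UB_iE_i}=\cN(\psi)$ for a cp map $\cN$ from $A$ to $U$. We draw three conclusions.
\begin{enumerate}
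 \item By Pinsker's inequality, $\sigma^{I'}_{B_iE_i}=\tr_A(\cN^*(\eins)\psi)$ is close to $\psi_{BE}$.
 The map $X\mapsto\tr_A(X\psi)$ is injective because $\psi_A$ is invertible. So $\cN^*(\eins)$ is close to
 $\eins$.
 \item By Lemma \ref{lem:chain}, $\tau_{UE_i}$ is close to $\cN(\psi_{AE_i})$. In particular, $\tau_{E_i}$
 is close to $\psi_E$.
 \item By (\ref{letter}) and Lemma \ref{lem:blocks}, the vector $\tau$ is then close to $\Theta'_i\tau$,
 which has the form $\sum_k\Pi_k\psi\otimes w_k$. Tracing out $B_i'B_i$ removes the cross terms. So
 $\tau_{UE_i}$ is close to an operator $\sum_k\omega_k\otimes\psi_E^k$.
\end{enumerate}
Lemma \ref{lem:round} now provides $\cN_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Fix $0<\eta<1/2$, choose $\epsilon\le\eta$ small enough, and let $l$ be large. Consider a merging with
$\inf_{s^l}F_m(\rho_{s^l},\cM)\ge2^{-\epsilon l}$, and take $I_0$, $I$ and $\tau$ from Lemma
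\ref{lem:structure}. We write $x\lesssim y$ if $x\le y+l\kappa(\eta)$, where $\kappa$ does not depend on
$l$ or the protocol and $\kappa(\eta)\to0$ as $\eta\to0$. It suffices to show $lR_q^*\lesssim\log k_l$ and
$lR_c^*\lesssim\log D_l$.

\emph{Reduction to single letters.} By strong subadditivity, $S(E_I|W,\tau)$ is at least
$\sum_{i\in I}S(E_i|WE_{I\setminus\{i\}},\tau)$. Apply Lemma \ref{lem:structure} and (\ref{afw}) to each
term. The at most $\eta l$ exceptional terms are bounded by a constant each. This gives
\begin{align}
 l\inf_\cN S(E|U)\lesssim S(E_I|W,\tau). \label{single-c}
\end{align}

Let $M$ be the outcome of measuring $W$ in the basis $\ket m$. For $i\in I$, put
$U_i:=ME_{<i}K_{>i}$ and $J_i:=MK_{<i}Y_{>i}$, where all indices run within $I$. Two telescoping sums, of
the kind used by Csisz\'ar and K\"orner \cite{ck}, give in the state $\tau$
\begin{align*}
 S(E_I|M)-S(K_I|M)&=\sum_{i\in I}\big[S(E_i|U_i)-S(K_i|U_i)\big],\\
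 S(K_I|M)-S(Y_I|M)&=\sum_{i\in I}\big[S(K_i|J_i)-S(Y_i|J_i)\big].
\end{align*}
No entropy here involves two of $E_i,K_i,Y_i$ for the same $i$. Both $U_i$ and $J_i$ arise from
$WE_{I\setminus\{i\}}$ by a channel, and $J_i$ is classical. So at each nonexceptional $i$, the state of
$E_iU_i$ is within $\eta$ of one produced by an admissible channel, and that of $E_iJ_i$ is within $\eta$
of one produced by an admissible POVM. We add the two identities and use (\ref{afw}) and (\ref{markov}):
\begin{align}
 l\inf_\Lambda\big[S(E|J)-S(Y|J)\big]
 &=lS(E|K)+l\inf_\Lambda\big[S(K|J)-S(Y|J)\big]\nonumber\\
 &\lesssim S(E_I|M,\tau)-S(Y_I|M,\tau)\le S(E_I|Y_IM,\tau). \label{single-q}
\end{align}
The last entropy refers to the state after the measurements, and the last inequality holds because
pinching does not decrease entropy.

\emph{Truncation.} We will twice replace the input $\psi^{\otimes l}$ by a vector $\psi'$, obtained with
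typical projections on the letters in $I$. As $|I|\ge l/2$, Hoeffding's inequality gives
$\|\psi'-\psi^{\otimes l}\|\le2^{-cl}$ for large $l$, with $c=c(\eta)>0$. We require $\epsilon\le c$. Let
$\Psi',\chi',\tau'$ be formed from $\psi'$ with the same $I_0$. Then $\|\chi'\|^2\ge2^{-\epsilon l-1}$, and
$\tau'$ is exponentially close to $\tau$. By (\ref{afw}), conditional entropies of $E_I$ change by $o(1)$.

\emph{Entanglement.} For an outcome $y$ of $Y_I$, let $P_y$ be the spectral projection of the conditional
input state of $B_I$ for eigenvalues at least $2^{-|I|(S(B|Y)+\eta)}$. Take
$\psi':=\sum_y(P_y\otimes Y_y)\psi^{\otimes l}$. Let $\Psi'_{m,y}$ and $\chi'_{m,y}$ be the branches of
$\Psi'$ and $\chi'$ for $M=m$ and $Y_I=y$. Across the cut between $A_1E_I$ and all other systems,
$\Psi'_{m,y}$ has Schmidt rank at most $r_0r$, where
\begin{align*}
 r:=2^{|I|(S(B|Y)+\eta)}(d_Bd_E)^{l-|I|}.
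\end{align*}
Indeed, before $v_{\mu(m)}$ acts, the second side is $B_0B^lE_{[l]\setminus I}$, with $B_I$ confined to
the range of $P_y$.

Regard vectors as matrices across this cut, so that
$\|\Psi'_{m,y}\|_1\le\sqrt{r_0r}\,\|\Psi'_{m,y}\|_2$. Applying $\bra{\phi_1}$ amounts to $r_1^{-1/2}$ times
a partial trace, and the $\Theta_i$ with $i\in I_0$ act on the second side only. Hence
$\|\chi'_{m,y}\|_1^2\le k_lr\|\Psi'_{m,y}\|_2^2$. The entropy is at most the R\'enyi entropy of order
$1/2$, so in this branch $E_I$ has entropy at most
\begin{align*}
 \log\frac{\|\chi'_{m,y}\|_1^2}{\|\chi'_{m,y}\|_2^2}
 \le\log(k_lr)+\log\frac{\|\Psi'_{m,y}\|_2^2}{\|\chi'_{m,y}\|_2^2}.
\end{align*}
We average with the weights $\|\chi'_{m,y}\|_2^2/\|\chi'\|^2$. Jensen's inequality gives
$S(E_I|Y_IM,\tau')\le\log(k_lr)+\epsilon l+1$. With (\ref{single-q}), this proves
$lR_q^*\lesssim\log k_l$.

\emph{Communication.} Let $P_A$ be the spectral projection of the input state of $A_I$ for eigenvalues
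at most $2^{-|I|(S(A)-\eta)}$. Let $P_B$ be that of $B_I$ for eigenvalues at least
$2^{-|I|(S(B)+\eta)}$. Take $\psi':=P_AP_B\psi^{\otimes l}$. Its marginal on $(BE)_I$ is at most
$2^{-|I|(S(A)-\eta)}P_B\otimes\eins$. So the input marginal on $E_IB^lB_0$ is at most
$\lambda\eins_{E_I}\otimes\xi$ for a state $\xi$, where
\begin{align*}
 \lambda:=2^{|I|(S(B)-S(A)+2\eta)} .
\end{align*}
The $D_l$ message branches add up to this marginal, so each obeys the same bound. With $\bar M$ included,
the bound holds with $\lambda D_l$ in place of $\lambda$ and another state $\xi$. A bound of this form is
preserved by the receiver's operations.

Let $G:=\bar MF(B'B)_I$. The conditioning does not act on $E_IG$, so
$\tau'_{E_IG}\le2^{\epsilon l+1}\lambda D_l\,\eins\otimes\xi_G$ for a state $\xi_G$. Consequently
$-S(E_I|G,\tau')\le\log(\lambda D_l)+\epsilon l+1$. The state $\tau'$ is pure on $WE_IG$ together with the
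$l-|I|\le\eta l$ remaining output letters. Therefore
\begin{align*}
 S(E_I|W,\tau')\le-S(E_I|G,\tau')+2\eta l\log(d_Ad_Bd_E)\lesssim\log D_l+l\,[S(B)-S(A)].
\end{align*}
With (\ref{single-c}), this proves $lR_c^*\lesssim\log D_l$.
\end{proof}

\section{Examples}
We first complete the example of Boche and Jan\ss en.

\begin{example}
In \cite[Example 8]{bj}, the states $\rho_1,\dots,\rho_N$ differ by unitaries on $A$ and have orthogonal
$A$-marginals. The set is regular by Lemma \ref{lem:regular}. For the mixture $\rho_p$, we have
$S(A|BJ,\rho_p^Q)=S(A|B,\rho_1)$ and $I(A;E,\rho_p)=I(A;E,\rho_1)+2S(J,\rho_p^Q)$. So the pair
$\big(S(A|B,\rho_1),\,I(A;E,\rho_1)+\log N\big)$, which was shown there to be achievable, is optimal in
both coordinates.
\end{example}

Orthogonality of the source states alone need not give any saving over the convex hull.

\begin{example}
The four Bell states have full joint support, and $Q$ is trivial. By Theorem \ref{th:regular}, the AVQS
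costs one ebit and two bits per letter, as does the convex hull. The compound source generated by these
four states yields one ebit per letter at zero classical rate.
\end{example}

Finally, the regularity assumption in Theorem \ref{th:regular} cannot be dropped.

\begin{example}
Let $A$ consist of two qubits, let $\ket+:=(\ket0+\ket1)/\sqrt2$, and let $\cX$ consist of the four
orthogonal pure states $\ket{x,+}_A\ket0_B$ and $\ket{+,x}_A\ket1_B$, $x\in\{0,1\}$. Here $Q$ is trivial,
so the entanglement expression in Theorem \ref{th:regular} equals $\max_{\rho\in\hX}S(A|B,\rho)=1$.
However, the measurement of $A$ in the computational basis is admissible and gives $S(A|BJ)=0$. No POVM
gives a negative value, since $BJ$ is classical. By Theorem \ref{th:classical},
$C^{AV}_{m,\to}(\cX)=0$.
\end{example}

\end{document}
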